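# Limits on $\ell_\infty$ Norm Error in Quantized Linear Mixing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. mixture Gaussian signal of length $N$ is to be estimated from quantized linear measurements under the $\ell_\infty$ norm error. For random mixing matrices, the analysis of Tan, Baron, and Dai predicts an optimal error of order $\sqrt{\ln N}$. We ask how much can be gained by designing the matrix and the quantizers. We prove that if the measurements are non-adaptive and the quantizers have $O(N)$ thresholds in total, then the minimum mean $\ell_\infty$ error has order $\sqrt{\ln N}$ for every matrix, even without noise. We also obtain two exact results. For signals in the Euclidean unit ball, $m$ fixed thresholds leave a worst-case error of at least $N/(N+m)$, and quantizing each entry separately attains this value when $N$ divides $m$. For mixture Gaussian signals and a fixed integer $m/N$, separate quantization is asymptotically optimal among matrices that mix only within blocks of length $o(\ln N)$. Finally, we show that $6N$ measurements through a periodic four-bit quantizer give bounded mean error, so the limit on thresholds cannot be replaced by a limit on bits.

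**Index Terms.** Estimation theory, $\ell_\infty$ norm error, linear mixing systems, plank theorems, quantization.

## I. Introduction

### A. Motivation

The $\ell_\infty$ error is the natural criterion when every entry of a reconstructed signal must be accurate. Tan, Baron, and Dai [1], [2] showed that a Wiener filter asymptotically minimizes this error for mixture Gaussian inputs in parallel Gaussian channels. Using the replica method, they extended the statement to linear mixing systems with i.i.d. matrices and general output channels [1, Claim 1]. The error that this analysis predicts is
$$\sqrt{\frac{2\mu_{\max}\mu_v}{\mu_{\max}+\mu_v}\,\ln N},$$
where $\mu_{\max}$ is the largest variance in the mixture and $\mu_v$ is the effective noise variance after belief propagation.

This error is unbounded in $N$, and one may suspect the random matrix. Large entries are rare, and $O(N)$ bits suffice to describe the signal to constant accuracy. A well-designed matrix followed by noiseless quantizers might therefore be expected to remove the factor $\sqrt{\ln N}$. We show that with ordinary quantizers it cannot.

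### B. Problem setting

As in [1], the entries of $x\in\mathbb R^N$ are i.i.d. with
$$x_i\sim s_1\,\mathcal N(0,\mu_1)+\cdots+s_K\,\mathcal N(0,\mu_K).\tag{1}$$
The mixture does not depend on $N$. Its *widest component* has variance $\mu_{\max}>0$ and weight $s>0$.

A *quantized linear mixing system* forms $w=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$, and outputs $y_k=Q_k(w_k)$ for $k=1,\dots,M$. Each $Q_k$ is a step function with finitely many thresholds, and $m$ denotes the total number of thresholds. For example, $M$ ordinary $L$-level quantizers have $m=M(L-1)$. The output is a function of the $m$ *comparisons*
$$\operatorname{sign}(\phi_a\cdot x-b_a)\in\{-1,0,1\},\qquad a=1,\dots,m,\tag{2}$$
where $b_a$ is a threshold and $\phi_a$ is the corresponding row of $\Phi$.

We impose no structure or power constraint on $\Phi$. The matrix and quantizers may be random, but they must be independent of $x$, so the system is *non-adaptive*. This covers dithering, noise added before quantization, and random errors after quantization. It does not cover unquantized outputs. Our lower bounds hold even if the estimator $\widehat x$ is given the realized system and all the comparisons (2).

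We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors.

### C. Related work

For i.i.d. matrices and general channels, Barbier et al. [3] proved the replica formulas for mutual information and squared error. Candès and Davenport [4] bounded the squared error for all matrices, assuming Gaussian noise and a power constraint. Divergence arguments of that kind do not apply directly to a noiseless quantizer, where two inputs give either identical or perfectly distinguishable outputs.

For noiseless quantization with arbitrary matrices, the standard lower bounds count the cells cut out by the hyperplanes in (2); see Thao and Vetterli [5], Goyal et al. [6], and Jacques et al. [7]. These bounds concern the $\ell_2$ error. Counting alone cannot show that the $\ell_\infty$ error grows with $N$ for every fixed $m/N$, because $e^{O(N)}$ cubes of constant side cover most of the input distribution. We are not aware of an earlier bound that shows this growth for arbitrary matrices.

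Our approach starts from the plank theorems of Bang [8] and Ball [9], surveyed in [10]. Ball's theorem implies a worst-case error of at least $1/(1+m)$ on the unit ball. We also borrow the isotropic scaling of Tyler [11], Barthe [12], and Forster [13], the freezing of nearly tight constraints from Lovett and Meka [14], the penalized maximization of Ekeland [15], and the second moment method for mixtures [16].

### D. Contributions

Our main result is that every non-adaptive system with $m=O(N)$ thresholds has minimum mean $\ell_\infty$ error of order $\sqrt{\ln N}$ on the input (1). For such channels, redesigning the system can improve the error predicted in [1] by at most a constant factor.

We then determine the exact optimum in two cases, with $m/N$ an integer: the worst-case error on the unit ball, and the asymptotic mean error for block diagonal matrices with short blocks. In both cases mixing brings no gain. We also construct a system with bounded mean error that uses $O(N)$ bits but infinitely many thresholds.

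Section II reviews two geometric tools. Section III states the lower bounds, Section IV gives the construction, and Section V concludes. The theorems are proved in the appendices.

## II. Review of Bang's Lemma and Isotropic Scaling

The first tool finds a point that is far from many hyperplanes at once.

**Lemma 1** (Bang [8]; see [10, Lemma 2.6]). *Given unit vectors $u_a$, real numbers $b_a$, and numbers $\theta_a\ge0$, $1\le a\le m$, there are signs $\varepsilon_a=\pm1$ such that $p=\sum_a\varepsilon_a\theta_au_a$ satisfies $|u_a\cdot p-b_a|\ge\theta_a$ for every $a$.*

The point $p$ may have a large norm if many normals are nearly parallel. The second tool, a regularized form of the scaling in [11]–[13], spreads the normals out. For $\phi_1,\dots,\phi_m\in\mathbb R^n$ and a symmetric matrix $T$, put
$$u_a=\frac{T\phi_a}{\|T\phi_a\|},\qquad S(T)=\sum_{a:\,T\phi_a\ne0}u_au_a^\top .$$

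**Lemma 2.** *(a) There is $T\succ0$ with $T^{-2}=I+S(T)$.*

*(b) For every $\kappa>0$ there is $0\preceq T\preceq I$ with $S(T)\preceq\kappa I$ and $\operatorname{tr}T^2\ge n-m/\kappa$.*

*Proof.* (a) The continuous map $T\mapsto(I+S(T))^{-1/2}$ sends the compact convex set $\{(1+m)^{-1/2}I\preceq T\preceq I\}$ into itself. Brouwer's theorem gives a fixed point.

(b) For $\epsilon>0$ let $S_\epsilon(T)=\sum_aT\phi_a\phi_a^\top T/(\|T\phi_a\|^2+\epsilon)$. Writing $(\cdot)_+$ for the positive part, the map $T\mapsto\big((I-S_\epsilon(T)/\kappa)_+\big)^{1/2}$ has a fixed point $T_\epsilon$ in $\{0\preceq T\preceq I\}$. An eigenvector of $S_\epsilon(T_\epsilon)$ with eigenvalue at least $\kappa$ would lie in the kernel of $T_\epsilon$, and hence in the kernel of $S_\epsilon(T_\epsilon)$, which is impossible. Thus $S_\epsilon(T_\epsilon)\preceq\kappa I$, and $T_\epsilon^2=I-S_\epsilon(T_\epsilon)/\kappa$ has trace at least $n-m/\kappa$.

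Let $T$ be a limit point as $\epsilon\to0$. The terms of $S_\epsilon(T_\epsilon)$ with $T\phi_a\ne0$ converge to $u_au_a^\top$, and the others are positive semidefinite. ∎

## III. Main Results

We first bound the mean error for all matrices, and then give the two exact results.

### A. The mean $\ell_\infty$ error for arbitrary matrices

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix the mixture (1) and $\delta>0$. For all sufficiently large $N$, every non-adaptive system with $m\le\delta N$ thresholds and every estimator satisfy*
$$\Pr\left\{\|\widehat x-x\|_\infty\ge\frac{c\,\sqrt{\mu_{\max}\ln N}}{(1+\delta/s)^5}\right\}\ge\frac13 .$$

The estimator $\widehat x=0$ has mean error at most $\sqrt{2\mu_{\max}\ln(2N)}$. The minimum mean error is therefore $\Theta(\sqrt{\ln N})$ for every such system, and bounded mean error requires $m/N\to\infty$.

The proof is in Appendix A. Starting from a random input and a random index $i$, we construct two inputs that have the same comparisons but differ by order $\sqrt{\ln N}$ in entry $i$. Their difference is chosen parallel to the hyperplanes near the starting input. Their midpoint is pushed away from the other hyperplanes by a stable version of Lemma 1. This is done gradually, while the input is revealed at finer and finer scales. We then show that a randomly chosen member of the pair has almost the original input distribution. The estimator must fail on at least one member.

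*Remark.* The proof uses only that the input law has a Gaussian component of positive variance and weight. The rest of the law can be arbitrary. Non-adaptivity is essential, since comparing $x_i$ with successive integers locates it using $O(1)$ comparisons on average.

### B. The worst-case $\ell_\infty$ error for arbitrary matrices

**Theorem 2.** *For a deterministic non-adaptive system with $m$ thresholds and a deterministic estimator, let $t_i=\sup_{\|x\|\le1}|\widehat x_i-x_i|$. Then*
$$\sum_{i=1}^N\frac1{t_i}\le N+m,\qquad\text{and hence}\qquad\sup_{\|x\|\le1}\|\widehat x-x\|_\infty\ge\frac N{N+m}.$$

The proof is in Appendix B. Quantizing entry $i$ with $m_i$ equally spaced thresholds in $[-1,1]$ gives $t_i=1/(1+m_i)$. The first inequality is therefore tight for all $N$ and $m$, and the second is tight whenever $N$ divides $m$. A dense row involves every entry, yet $N$ entries together need as many thresholds as they need separately.

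### C. The exact constant for short blocks

A system has *block length* $b$ if the indices can be partitioned into blocks of at most $b$ entries so that each row of $\Phi$ is supported in one block.

**Theorem 3.** *Fix the mixture (1) and $\delta>0$. For any sequence of non-adaptive systems with $m\le\delta N$ thresholds and block length $o(\ln N)$, and any estimators,*
$$\liminf_{N\to\infty}\frac{E\|\widehat x-x\|_\infty}{\sqrt{2\mu_{\max}\ln N}}\ge\frac1{1+\delta}.$$
*If $\delta$ is an integer, equality is attained by $\Phi=I$ with uniform quantizers.*

The proof is in Appendix C. Theorem 1 is sharp in $N$, but we do not claim that it is sharp in $\delta$. Theorems 2 and 3 suggest the following statement, which we have not proved.

**Conjecture 1.** *For Gaussian inputs, the exponent $5$ in Theorem 1 can be replaced by $1$.*

## IV. An Example with Bounded Error

A periodic quantizer has finitely many output values but infinitely many thresholds. This is enough to escape Theorem 1.

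**Theorem 4.** *Fix the mixture (1), and let the output channel be $y_k=\lfloor w_k\rfloor\bmod16$. For all large $N$ there are a deterministic matrix with $M\le6N$ rows and an estimator such that*
$$E\|\widehat x-x\|_\infty\le\sqrt{\mu_{\max}}+o(1).$$

The proof is in Appendix D. It combines periodic quantization, studied by Boufounos [17], with sparse parity checks [18] used for source coding [19]. Each entry is first measured modulo a constant. Its higher binary digits are increasingly rare, and are recovered from geometrically fewer checks. We make no claim about the running time of the estimator.

## V. Conclusion

For mixture Gaussian inputs and non-adaptive systems with $O(N)$ thresholds, no choice of matrix removes the $\sqrt{\ln N}$ growth of the $\ell_\infty$ error. For integer $m/N$, separate quantization is exactly optimal in the worst case over the unit ball, and asymptotically optimal in the mean among systems with short blocks. Periodic quantizers do remove the growth. The best dependence on $m/N$ in Theorem 1 remains open.

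## Appendix A: Proof of Theorem 1

Throughout, $\delta$ and $s$ are fixed, and all limits are uniform over systems and estimators.

### 1. Reduction to well-spread normals

Give the estimator the system, the mixture labels, and all entries outside the widest component. Condition on these and on any randomness of the estimator, and scale so that $\mu_{\max}=1$. What remains is a standard Gaussian vector $x\in\mathbb R^n$, where $n\ge sN/2$ with probability $1-o(1)$. Put $\kappa=16(1+\delta/s)$, so that $m\le\kappa n/8$.

Take $T$ from Lemma 2(b). Write $x=x^\circ+Tg$, where $g\sim\mathcal N(0,I)$ and $x^\circ\sim\mathcal N(0,I-T^2)$ are independent, and reveal $x^\circ$. Comparisons with $T\phi_a=0$ become constant and are dropped. The others have the form $\operatorname{sign}h_a(g)$, where $h_a(g)=u_a\cdot g-b_a$ with new thresholds $b_a$. Estimating $x_i$ amounts to estimating $f_i\cdot g$, where $f_i=Te_i$. We have
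$$\sum_au_au_a^\top\preceq\kappa I,\qquad\sum_if_if_i^\top\preceq I,\qquad\sum_i\|f_i\|^2\ge\frac{7n}8.\tag{3}$$
In particular, every orthogonal projection $\Pi$ satisfies
$$\frac1n\sum_i\|\Pi f_i\|^2\le\frac{\operatorname{rank}\Pi}n.\tag{4}$$

Set
$$\sigma=\frac1{100\kappa^2},\qquad t=c_0\kappa^{-5}\sqrt{\ln n},$$
where $c_0$ is a small absolute constant. Let $\mathcal E$ be the set of $g$ at which the estimator misses some $f_i\cdot g$ by at least $t/2$. It suffices to prove that $\Pr(g\in\mathcal E)\ge0.35-o(1)$.

### 2. A stable version of Bang's lemma

For a vector $q$ indexed by hyperplanes, let $q_S$ be $q$ with the entries outside $S$ set to zero. Let $Uq=\sum_aq_au_a$, so that $\|Uq\|^2\le\kappa\|q\|^2$. For $p\in\mathbb R^n$ define
$$G_{p,q}(S)=\|Uq_S\|^2-\sum_{a\in S}q_ah_a(p).$$
For $0\le\alpha\le1$, call $(p,q)$ *$\alpha$-stable* on a set $W$ of hyperplanes if $|q_a|\ge\sigma$ on $W$ and
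$$G_{p,q}(S)\le\alpha\|q_S\|^2\quad\text{for all }S\subseteq W.$$
Stability passes to subsets of $W$. Taking $S=\{a\}$ gives
$$\operatorname{sign}(q_a)\,h_a(p)\ge(1-\alpha)|q_a|.\tag{5}$$

Call two hyperplanes *adjacent* if $|u_a\cdot u_{a'}|\ge(\ln n)^{-4}$. By (3), this graph has degrees at most $\kappa(\ln n)^8$. Distances between hyperplanes refer to this graph.

**Lemma 3.** *Let $(p,q)$ be $\alpha$-stable on $W$, and let $0<\beta\le1-\alpha$.*

*(a) If $|u_a\cdot\xi|\le\beta\sigma$ for all $a\in W$, then $(p+\xi,q)$ is $(\alpha+\beta)$-stable.*

*(b) For every $\nu\in[0,\infty)^W$ there are $q'$ and $\lambda$, with $|q'_a|=|q_a|+\nu_a$ and $\|\lambda\|\le4\kappa\|\nu\|/\beta$, such that $(p+U\lambda,q')$ is $(\alpha+\beta)$-stable.*

*(c) If also $\beta\ge4/\ln n$ and $2\kappa\|\nu\|/\beta\le\sigma\ln n$, then $\lambda$ can be taken to be supported within distance $64\kappa^2\beta^{-2}\ln\ln n$ of the support of $\nu$.*

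*Proof.* (a) The value of $G(S)$ changes by at most $\beta\sigma\sum_{a\in S}|q_a|\le\beta\|q_S\|^2$.

(b) Put $r_a=q_a+\operatorname{sign}(q_a)\nu_a$ and $\Gamma(S)=G_{p,r}(S)-(\alpha+\beta)\|r_S\|^2$. By (5), $r_ah_a(p)\ge q_ah_a(p)$. Also $\|Ur_S\|^2-\|Uq_S\|^2\le2\kappa\|r_S\|\|\nu_S\|$. Stability therefore gives, for every $S\subseteq W$,
$$\Gamma(S)\le2\kappa\|r_S\|\|\nu_S\|-\beta\|r_S\|^2.\tag{6}$$
Now let $S$ maximize $\Gamma$, breaking ties by a fixed rule. Since $\Gamma(S)\ge\Gamma(\emptyset)=0$, we get $\|r_S\|\le2\kappa\|\nu\|/\beta$.

Set $\lambda=-2r_S$ and $q'=r-2r_S$. For any $S'\subseteq W$ we have $r_{S\triangle S'}=r_S+q'_{S'}$. Expanding the square and then using maximality,
$$\begin{aligned}G_{p+U\lambda,q'}(S')&=G_{p,r}(S\triangle S')-G_{p,r}(S)\\&\le(\alpha+\beta)\big(\|r_{S\triangle S'}\|^2-\|r_S\|^2\big)\le(\alpha+\beta)\|q'_{S'}\|^2 .\end{aligned}$$

(c) Here $\|r_S\|\le\sigma\ln n$, so $|S|\le(\ln n)^2$. Let $S_\ell$ consist of the members of $S$ at distance at least $\ell$ from the support of $\nu$. Suppose that $\ell\ge1$ and $S_\ell\ne\emptyset$. By maximality,
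$$0\le\Gamma(S)-\Gamma(S\setminus S_\ell)=\Gamma(S_\ell)+2\,Ur_{S_\ell}\cdot Ur_{S\setminus S_\ell},$$
while (6) gives $\Gamma(S_\ell)\le-\beta\|r_{S_\ell}\|^2$. No member of $S\setminus S_{\ell-1}$ is adjacent to $S_\ell$. These members contribute to the inner product at most
$$(\ln n)^{-4}\,|S|\,\|r_{S_\ell}\|\|r_S\|\le\frac{\sigma\|r_{S_\ell}\|}{\ln n}\le\frac\beta4\|r_{S_\ell}\|^2 .$$
The others contribute at most $\kappa\|r_{S_\ell}\|\|r_{S_{\ell-1}\setminus S_\ell}\|$. Hence
$$\|r_{S_{\ell-1}}\|^2\ge\Big(1+\frac{\beta^2}{16\kappa^2}\Big)\|r_{S_\ell}\|^2 .$$
Iterating and using $\|r_{S_\ell}\|\ge\sigma$ gives $(1+\beta^2/(16\kappa^2))^\ell\le(\ln n)^2$, which implies the claim. ∎

### 3. Two inputs with the same comparisons

Put
$$J=\lceil\log_{16}\ln n\rceil,\qquad\beta_j=(j+5)^{-2}\ \ (j\ge0),\qquad\tau_j=\frac{\beta_j\sigma}{\kappa4^j}\ \ (1\le j\le J+1).$$
Choose $\tau_0>0.9$ so that $\sum_{j=0}^{J+1}\tau_j^2=1$. Let $\xi=(\xi_0,\dots,\xi_{J+1})$ have independent components $\xi_j\sim\mathcal N(0,\tau_j^2I)$, and call its law $\mathsf P$. Then $\sum_j\xi_j$ has the law of $g$.

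Define the sets of *frozen* hyperplanes by
$$F_0=\{a:|h_a(\xi_0)|\le\kappa\sigma\},\qquad F_j=F_{j-1}\cup\{a:|u_a\cdot\xi_j|>\beta_j\sigma\}.$$
Gaussian density and tail bounds, with $m\le\kappa n$ and $\kappa\ge16$, give
$$E|F_0|\le\frac n{100},\qquad E|F_j\setminus F_{j-1}|\le\kappa n\,e^{-\kappa^216^j/2}\le n\,e^{-16^{j+1}}.\tag{7}$$

Let $P_j=P_j(\xi)$ be the orthogonal projection onto $\{u_a:a\in F_j\}^\perp$. Draw $i$ uniformly and independently of $\xi$, and set $v_j=P_jf_i$ and $v_{-1}=0$. Let $\mathcal G$ be the event that
$$\|v_j-v_{j-1}\|\le100^{-j}\ \ (0\le j\le J),\qquad F_{J+1}=F_J,\qquad\|v_J\|^2\ge\tfrac12 .$$
By (4), (7), and Markov's inequality, the first two conditions fail with total probability below $0.01$. Moreover, $1-\|v_J\|^2$ is nonnegative and has mean at most $1/8+E|F_J|/n<0.14$. Thus
$$\Pr(\mathcal G)\ge0.7.\tag{8}$$

Define the widths
$$\theta_{-1,a}=\sigma,\qquad\theta_{j,a}=\max\{\theta_{j-1,a},\,4t|u_a\cdot v_j|\}.$$
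Start with $p=\xi_0$ and $q_a=\sigma\operatorname{sign}h_a(\xi_0)$. This pair is $0$-stable on the complement of $F_0$, because there $\|Uq_S\|^2\le\kappa\sigma^2|S|\le\sum_{a\in S}q_ah_a(p)$. For $j=0,\dots,J$, do the following.

1. If $j\ge1$, restrict to the complement of $F_j$ and add $\xi_j$ to $p$, using Lemma 3(a) with $\beta_j$.
2. Apply Lemma 3(b) with $\nu=\theta_j-\theta_{j-1}$ and $\beta_j$. Denote the resulting displacement $U\lambda$ by $d_j$.

Finally, restrict to the complement of $F_{J+1}$ and add $\xi_{J+1}$. The stability parameter never exceeds $2\sum_j\beta_j<1/2$. By (5), the final point $p=\sum_j\xi_j+\sum_jd_j$ satisfies
$$|h_a(p)|\ge\theta_{J,a}/2>t|u_a\cdot v_J|\qquad(a\notin F_{J+1}).$$
For $a\in F_J$ we have $u_a\cdot v_J=0$. On $\mathcal G$, the two points $p\pm tv_J$ therefore have the same comparisons. Their inner products with $f_i$ differ by $2t\|v_J\|^2\ge t$. Hence
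$$\text{on }\mathcal G,\text{ at least one of }p+tv_J,\ p-tv_J\text{ lies in }\mathcal E.\tag{9}$$

For $\iota=(i,\pm)$ define the *drifts*
$$\Delta^\iota_j(\xi)=d_j\pm t(v_j-v_{j-1}),\qquad0\le j\le J,$$
except that they are set to zero from the first $j$ with $\|v_j-v_{j-1}\|>100^{-j}$ onward. The drift $\Delta_j^\iota$ depends only on $\xi_0,\dots,\xi_j$.

At stage $j$ we have $\nu_a\le4t|u_a\cdot(v_j-v_{j-1})|$. Until the drifts are set to zero, it follows that $\|\nu\|\le4t\sqrt\kappa\,100^{-j}$. Consequently $\|\Delta^\iota_j\|\le17\kappa^2t\,100^{-j}/\beta_j$, and
$$\frac{\|\Delta^\iota_j\|^2}{\tau_{j+1}^2}\le\big(6800\,\kappa^5t\,(j+6)^4\,25^{-j}\big)^2\le B_j:=100^{-(j+1)}\ln n,\tag{10}$$
provided $c_0$ is small enough. For large $n$, Lemma 3(c) also applies at these stages, with radius at most
$$R=64\kappa^2(J+5)^4\ln\ln n .$$

### 4. The constructed inputs are typical

Draw $\iota$ uniformly from its $2n$ values, and put
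$$\omega_0=\xi_0,\qquad\omega_{j+1}=\xi_{j+1}+\Delta^\iota_j(\xi).$$
On $\mathcal G$ we have $\sum_j\omega_j=p\pm tv_J$. By (8) and (9),
$$\Pr\Big(\sum_j\omega_j\in\mathcal E\Big)\ge0.35.$$
It remains to show that the law of $\omega$ is within $o(1)$ of $\mathsf P$ in total variation.

For fixed $\iota$, the map $\xi\mapsto\omega$ can be inverted one component at a time. Thus $\Delta^\iota_j$ is also a function of $\omega_0,\dots,\omega_j$, and the density of $\omega$ with respect to $\mathsf P$ is
$$L_\iota=\exp\sum_{j=0}^J\frac{\Delta^\iota_j\cdot\omega_{j+1}-\|\Delta^\iota_j\|^2/2}{\tau_{j+1}^2}.$$
Let $\bar L$ be the average of $L_\iota$ over $\iota$. It suffices to prove $E_{\mathsf P}\bar L^2\le1+o(1)$.

The product $L_\iota L_{\iota'}$ equals the density for the sum of the two drifts, multiplied by the exponential of their cross terms. Hence
$$E_{\mathsf P}\bar L^2=E\exp\sum_{j=0}^JX_j,\qquad X_j=\frac{\Delta^\iota_j(\zeta)\cdot\Delta^{\iota'}_j(\zeta')}{\tau_{j+1}^2}.\tag{11}$$
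Here $\xi\sim\mathsf P$ and the uniform indices $\iota=(i,\pm)$ and $\iota'=(i',\pm)$ are independent, and
$$\zeta_0=\zeta'_0=\xi_0,\qquad\zeta_{j+1}=\xi_{j+1}+\Delta^{\iota'}_j(\zeta'),\qquad\zeta'_{j+1}=\xi_{j+1}+\Delta^{\iota}_j(\zeta).$$
We show that the two drifts in (11) are almost always nearly orthogonal.

Below, $\Lambda$ denotes a deterministic quantity bounded by $\exp(C_\kappa(\ln\ln n)^6)$. It may change from line to line, but does not depend on $j$. Put
$$\eta_j=n^{-3^{-(j+1)}}.$$
These numbers increase with $j$, and satisfy $\eta_j=\eta_{j+1}^3$ and $\eta_j^3\ge1/n$. Since $3^{J+1}\le9(\ln n)^{0.4}$, we have $\Lambda\eta_J^{1/2}\to0$.

**Directions available to each index.** Let
$$\Theta_i=\{a:\ 8t\,|u_a\cdot P_l(\xi)f_i|\ge\sigma\text{ for some }l\le J\}.$$
By (3), each $\Theta_i$ has at most $\Lambda$ members, and each $a$ belongs to at most $\Lambda$ of these sets. Let the list $\mathcal D_i$ consist of the vectors $P_l(\xi)f_i$ for $l\le J$, and of the normals $u_a$ within distance $R$ of $\Theta_i$. Balls of radius $R$ have at most $\Lambda$ members, so
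$$|\mathcal D_i|\le\Lambda,\qquad\sum_i\sum_{\psi\in\mathcal D_i}\psi\psi^\top\preceq\Lambda I.\tag{12}$$
These lists are computed from $\xi$ alone, and their vectors have norm at most $1$.

Let $\mathcal A_j$ be the event that, for all $l\le j$,
$$\|(P_l(\zeta)-P_l(\xi))f_i\|\le\eta_l\quad\text{and}\quad\|(P_l(\zeta')-P_l(\xi))f_{i'}\|\le\eta_l .$$
Consider stage $l\le j$ of the construction for $(i,\zeta)$. The vector $\nu$ is supported where $4t|u_a\cdot P_l(\zeta)f_i|>\sigma$. On $\mathcal A_j$ this support lies in $\Theta_i$, because $4t\eta_j\le\sigma/2$. Lemma 3(c) then gives the following fact.

> $(\ast)$ On $\mathcal A_j$, each $\Delta^\iota_l(\zeta)$ with $l\le j$ is a linear combination of $\mathcal D_i$ with coefficients bounded by $\Lambda$, plus a vector of norm at most $2t\eta_j$. The same holds for $\Delta^{\iota'}_l(\zeta')$ and $\mathcal D_{i'}$.

**The events $\mathcal A_j$ are likely.** The event $\mathcal A_0$ is certain. Fix $j<J$, and let $Z_1$ be the set of $a$ with $|u_a\cdot\psi|>\eta_j$ for some $\psi\in\mathcal D_{i'}$. By (3) and (12), $|Z_1|\le\Lambda\eta_j^{-2}\le\Lambda\eta_jn$. By $(\ast)$, there is a value $\Lambda_1$ of $\Lambda$ such that, on $\mathcal A_j$,
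$$|u_a\cdot(\zeta_l-\xi_l)|\le\Lambda_1\eta_j\qquad(a\notin Z_1,\ l\le j+1).$$
Let $Z_2$ be the set of $a$ with $\big||u_a\cdot\xi_l|-\beta_l\sigma\big|\le\Lambda_1\eta_j$ for some $1\le l\le j+1$. The density of $|u_a\cdot\xi_l|$ is at most $1/\tau_l\le\Lambda$, so $E|Z_2|\le\Lambda\eta_jn$.

The set $Z=Z_1\cup Z_2$ depends on $(\xi,i')$ but not on $i$. On $\mathcal A_j$, the sets $F_{j+1}(\zeta)$ and $F_{j+1}(\xi)$ agree outside $Z$. Let $P^-$ and $P^+$ project onto the orthogonal complements of the normals in $F_{j+1}(\xi)\cup Z$ and in $F_{j+1}(\xi)\setminus Z$, respectively. Then $\Pi=P^+-P^-$ is an orthogonal projection of rank at most $|Z|$, and is independent of $i$. On $\mathcal A_j$, both $P_{j+1}(\zeta)$ and $P_{j+1}(\xi)$ lie between $P^-$ and $P^+$, so
$$\|(P_{j+1}(\zeta)-P_{j+1}(\xi))f_i\|\le2\|\Pi f_i\| .$$
By (4), $E\|\Pi f_i\|^2\le\Lambda\eta_j$. Markov's inequality and the symmetric argument for $i'$ give
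$$\Pr(\mathcal A_j\setminus\mathcal A_{j+1})\le\Lambda\eta_j/\eta_{j+1}^2=\Lambda\eta_{j+1}.$$
Summing over stages, $\Pr(\mathcal A_j^c)\le\Lambda\eta_j$ for all $j\le J$.

**The second moment.** By (12) and the independence of $i$ from $(\xi,i')$,
$$E\sum_{\psi\in\mathcal D_i}\sum_{\psi'\in\mathcal D_{i'}}(\psi\cdot\psi')^2\le\frac\Lambda n .$$
So all these inner products are at most $\eta_j$ in absolute value, except with probability $\Lambda/(n\eta_j^2)\le\Lambda\eta_j$. When they are, and $\mathcal A_j$ holds, $(\ast)$ gives $|X_j|\le\Lambda\eta_j\le1/\ln n$. Thus
$$\Pr(|X_j|>1/\ln n)\le\Lambda\eta_j .$$

By (10), we always have $|X_l|\le B_l$, and $\exp\sum_{l\ge j}B_l\le e^{2B_j}\le\eta_j^{-1/2}$. Splitting (11) according to the first $j$ with $|X_j|>1/\ln n$, if there is one, we obtain
$$E_{\mathsf P}\bar L^2\le e^{(J+1)/\ln n}\Big(1+\sum_{j=0}^J\Lambda\eta_j^{1/2}\Big)=1+o(1).$$
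Therefore $\Pr(g\in\mathcal E)\ge0.35-o(1)$, which proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We prove a slightly stronger statement, which is also used in Appendix C.

**Lemma 4.** *Given $\phi_1,\dots,\phi_m\in\mathbb R^n$, there are positive numbers $A_1,\dots,A_n$ with $\sum_iA_i\le n+m$ and the following property. For each $i$ and each $0<\rho<1$, there is a set of at most $2^{m+1}$ points of the unit ball such that, for every choice of thresholds, two of these points have the same comparisons and differ by at least $2\rho/A_i$ in entry $i$.*

*Proof.* Discard any zero $\phi_a$. Take $T$ from Lemma 2(a), and put $A=T^{-2}=I+\sum_au_au_a^\top$ and $A_i=A_{ii}$. Then $\sum_iA_i=\operatorname{tr}A\le n+m$.

Let $v=T^3e_i/\|T^2e_i\|$. This vector satisfies $v^\top Av=1$ and
$$(Tv)_i=\|A^{-1}e_i\|\ge(A^{-1})_{ii}\ge1/A_i .$$
For signs $\varepsilon\in\{\pm1\}^m$ put $p_\varepsilon=\sum_a\varepsilon_a|u_a\cdot v|\,u_a$. Our points are $T(p_\varepsilon\pm\rho v)$. For every unit vector $z$, the Cauchy–Schwarz inequality gives
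$$|z\cdot T(p_\varepsilon\pm\rho v)|\le\sum_a|u_a\cdot v|\,|u_a\cdot Tz|+\|v\|\|Tz\|\le(v^\top Av)^{1/2}(z^\top TATz)^{1/2}=1.$$
So they lie in the unit ball.

Given thresholds $b_a$, Lemma 1 provides $\varepsilon$ with
$$\Big|u_a\cdot p_\varepsilon-\frac{b_a}{\|T\phi_a\|}\Big|\ge|u_a\cdot v|\quad\text{for all }a.$$
Since $\rho<1$, the two points $T(p_\varepsilon\pm\rho v)$ have the same comparisons. Their $i$th entries differ by $2\rho(Tv)_i\ge2\rho/A_i$. ∎

An estimator returns the same value at both points, so $t_i\ge\rho/A_i$. Letting $\rho\to1$ gives $\sum_i1/t_i\le\sum_iA_i\le N+m$, which proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Scale so that $\mu_{\max}=1$, condition on the system, and let $b=o(\ln N)$ be its block length. Fix $0<\eta<1$.

Call a block $B$ *light* if its number of thresholds $m_B$ is at most $(\delta+\eta)|B|$. Light blocks contain at least $\eta N/(\delta+\eta)$ entries, so there are $N^{1-o(1)}$ of them. Each is drawn entirely from the widest component with probability at least $s^b=N^{-o(1)}$, independently of the others. With probability $1-o(1)$, at least $N^{1-\eta}$ light blocks are of this kind. Reveal the mixture labels, and consider one such block.

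Put
$$R=(1-\eta)\sqrt{2\ln N},\qquad t=\frac{(1-\eta)R}{1+\delta+\eta}.$$
For any estimator based on the comparisons of the block, let $\mathcal E\subseteq\mathbb R^B$ be the set where its $\ell_\infty$ error is at least $t$. Apply Lemma 4 with $\rho=1-\eta$ and an index with $A_i\le1+\delta+\eta$, and scale its points by $R$. The lemma holds for all thresholds, and translating the input only changes the thresholds. Hence, for every $g\in\mathbb R^B$, one of these scaled points $d$ satisfies $g+d\in\mathcal E$.

Writing $\gamma$ for the standard Gaussian measure, some $d$ with $\|d\|\le R$ therefore has $\gamma(\mathcal E-d)\ge2^{-m_B-1}$. Put $r=\sqrt{2(m_B+2)\ln2}=o(\sqrt{\ln N})$. The event $d\cdot g>Rr$ has measure at most $2^{-m_B-2}$, so
$$\gamma(\mathcal E)=\int_{\mathcal E-d}e^{-d\cdot g-\|d\|^2/2}\,d\gamma(g)\ge2^{-m_B-2}e^{-Rr-R^2/2}=N^{-(1-\eta)^2-o(1)} .$$

Given the labels, the blocks together with their comparisons are independent, so the posterior is a product over blocks. The largest achievable probability of $\|\widehat x-x\|_\infty<t$ is thus the product of the corresponding optima for the blocks. It is at most
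$$\big(1-N^{-(1-\eta)^2-o(1)}\big)^{N^{1-\eta}}\to0 .$$
Letting $\eta\to0$ proves the lower bound.

For integer $\delta$, let $r_N=\sqrt{2\ln N}$ and divide $[-r_N,r_N]$ into $1+\delta$ equal intervals. Use the $\delta$ division points as thresholds for each entry, and the midpoints as estimates. The error is at most $r_N/(1+\delta)+\sum_i(|x_i|-r_N)_+$, and the sum has mean $o(1)$. ∎

## Appendix D: Proof of Theorem 4

Scale so that $\mu_{\max}=1$. A row $16\phi/D$ reveals $\phi\cdot x$ modulo $D$ to within $D/32$. Put $D_\ell=32\cdot2^\ell$ and $L=\lceil\log_4\ln N\rceil$.

**Parity checks.** For $0\le\ell<L$, let $M_\ell=\lceil N2^{-\ell}\rceil$ and $k_\ell=N2^{-3\ell/2}/45$. Draw a binary $M_\ell\times N$ matrix whose columns are independent sums, modulo $2$, of six independent uniformly chosen basis vectors. A set of $k$ columns sums to zero only if its $6k$ choices can be matched in equal pairs. This has probability at most $(6k/M_\ell)^{3k}$. Since
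$$\sum_{1\le k\le k_\ell}\binom Nk\Big(\frac{6k}{M_\ell}\Big)^{3k}\le\sum_{k\ge1}\Big(\frac{216e}{45^2}\Big)^k<1,$$
some such matrix distinguishes all binary vectors of weight at most $k_\ell/2$. Fix one.

This matrix has at most $6N$ ones. Split its rows into pieces of weight at most $6\cdot2^\ell$. This loses no information and leaves at most $2N2^{-\ell}+1$ checks.

**Measurements.** Measure each $x_i$ modulo $D_0$. For each check $C$ of level $\ell$, measure $\sum_{i\in C}x_i$ modulo $2D_\ell$. There are at most $5N+L\le6N$ rows.

**Decoding.** Suppose that at level $\ell$ we know numbers $r_i$, with $|r_i|\le D_\ell/2$, such that
$$x_i=r_i+D_\ell z_i+\epsilon_i,\qquad z_i\in\mathbb Z,\quad|\epsilon_i|\le1 .$$
The first $N$ rows provide this for $\ell=0$. A check $C$ determines $D_\ell\sum_{i\in C}z_i$ modulo $2D_\ell$ to within $D_\ell/16+6\cdot2^\ell=D_\ell/4$. It therefore determines the parity of $\sum_{i\in C}z_i$. If at most $k_\ell/2$ of the $z_i$ are nonzero, we recover every $z_i$ modulo $2$, which gives the representation at level $\ell+1$. At level $L$ we output $\widehat x_i=r_i$.

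**Error.** At level $\ell$, $z_i\ne0$ forces $|x_i|\ge15\cdot2^\ell$, which has probability at most $e^{-112\cdot4^\ell}$. By Hoeffding's inequality, all the weight conditions hold except with probability $o(1/N)$. By a union bound, all $z_i$ vanish at level $L$ except with probability $o(1/N)$. In that case the error is at most $1$. Otherwise it is at most $D_L/2+\|x\|_\infty$, which contributes $o(1)$ to the mean by the Cauchy–Schwarz inequality. ∎
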